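# Smooth Bandit Optimization: How Far Does Local Search Go?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Singh attain the minimax regret $\tilde O(T^{\frac{d+\alpha}{d+2\alpha}})$ for $\alpha$-Hölder rewards with two layers: a multi-armed bandit over bins, and a polynomial bandit inside each bin. We ask how much smoothness can still be exploited if the inner layer only climbs uphill, or only samples at random. We find sharp thresholds for periodic rewards in every dimension $d\ge2$. Gradient ascent from a random start comes within $\epsilon$ of the global maximum with worst-case probability $\epsilon^{d/\min(\alpha,4)}$, up to logarithms. A bandit over the resulting local maxima is minimax optimal exactly when $\alpha\le4$. Up to this threshold, a finite-difference climber attains the same regret from noisy values alone, and it needs smoothness only at the maximizer. Uniform sampling in bins is minimax optimal exactly when $\alpha\le3$. We also determine both regret exponents beyond their thresholds.

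## 1 Introduction

In a continuum-armed bandit, a learner queries an unknown function $f$ of $d$ variables and receives noisy values. It pays for the suboptimality of every query. For $\alpha$-Hölder rewards, Liu, Wang and Singh (2021) attain the minimax regret with about $T^{d/(d+2\alpha)}$ bins. Each bin runs a misspecified polynomial bandit, and a Meta-algorithm treats the bins as arms. They motivate the inner bandit by the view that random sampling in bins stops being adequate once $\alpha>1$.

A much older two-layer method is to start a local search from many random points and keep the most successful one. This suggests a question: *what does the inner layer really have to do, and would a hill climber be enough?*

There is reason for doubt. At the minimax rate, accuracy $\epsilon$ allows about $\epsilon^{-d/\alpha}$ bins. The $\epsilon$-optimal set may have volume $\epsilon^{d/2}$, so for $\alpha>2$ all the starting points can miss it. A nonconcave reward might then lead every climber to an inferior peak. We show that this failure is unlikely for $\alpha\le4$, and that it does occur for every $\alpha>4$.

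### 1.1 Related Works

**Continuum-armed bandits.** Kleinberg (2005) used a fixed discretization for $\alpha\le1$. Auer et al. (2007) and Bubeck et al. (2011) need regularity only near the maxima. Their conditions allow quadratic peaks, so the upper bound for our simplest layer, with $\alpha\le2$, is essentially theirs. For larger $\alpha$, polynomial models are used by Wang et al. (2018), Liu et al. (2021) and Paquier et al. (2026). The last paper uses a passive design, but charges regret to recommended points rather than to queries. Liu et al. leave smoothness only around the maxima as a future direction.

**Multistart methods.** Rinnooy Kan and Timmer (1987) give a classical treatment of restarts. György and Kocsis (2011) allocate effort among local searches in a bandit-like way. Guarantees for restarts are usually asymptotic, or take the volume of the good basin as given. We know of no earlier worst-case bound on that volume in Hölder space beyond the trivial $\epsilon^{d/2}$.

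**Nonnegativity and second-order methods.** Nonnegativity lets second and fourth derivatives control the third. This idea is central to Fefferman and Phong (1978), and Nesterov (2021) exploits a convex analogue. We use it to obtain approximate star-convexity (Nesterov and Polyak, 2006) and a model error proportional to the gap (compare C. Liu et al., 2023). Our climber takes Levenberg–Marquardt steps, which are linearly implicit steps of gradient flow (Higham, 1999). Shaping exploration by estimated curvature is familiar from convex bandits (Lattimore and György, 2023).

### 1.2 Our Contributions

Write the regret as $T^{(1+D)/(2+D)}$, so that the minimax rate corresponds to $D=d/\alpha$. For the three inner layers defined in Section 2, we prove upper and lower bounds that match up to logarithms.

| Inner layer | $D$ | Minimax optimal iff |
|---|---|---|
| One point | $d/\min(\alpha,2)$ | $\alpha\le2$ |
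| Random sampling | $d/\alpha$ if $\alpha\le3$, else $\min\{d/3,\ 1+(d-3)/\alpha\}$ | $\alpha\le3$ |
| Gradient ascent | $d/\min(\alpha,4)$ | $\alpha\le4$ |

1. We determine the worst-case success probability of gradient ascent from a random start. It improves with smoothness until $\alpha=4$ and then stops improving.
2. We give a climber that attains the minimax cumulative regret for $2<\alpha\le4$ from noisy values. It makes $O(\ln T)$ Newton-type steps per start and solves no nonconvex subproblem.
3. We show that fitting uniform samples in bins remains optimal until $\alpha=3$, and we find its exact exponent afterwards.

Section 2 sets up the problem. Section 3 treats hill climbing, Section 4 treats random sampling, and Section 5 lists open questions. The proofs are in the appendix.

## 2 Problem Formulation

Let $f^*=f(x^*)=\max f$, and call $\Delta(x)=f^*-f(x)$ the gap at $x$. The regret is $R(T)=\sum_{t\le T}\Delta(x_t)$. We write $|\cdot|$ for the Euclidean norm and $l$ for the largest integer strictly below $\alpha$.

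**Definition.** $\Sigma(\alpha,L)$ consists of the $l$ times continuously differentiable functions with $\|f\|_\infty\le1$ and $|D^sf(x)-D^sf(y)|\le L\|x-y\|_\infty^{\alpha-l}$ for all multi-indices $s$ of order $l$.

**Assumptions.**

- **G1.** The domain is the torus $\mathbb R^d/\mathbb Z^d$, with $d\ge2$. In particular, no maximizer lies on a boundary.
- **G2.** $f\in\Sigma(\alpha,L)$, with $\alpha>1$ and $L>0$.
- **G3.** The feedback is $y_t=f(x_t)+\eta_t$, with i.i.d. centered $\sigma$-sub-Gaussian noise. In lower bounds the noise is $N(0,\sigma^2)$, with $\sigma>0$.

Our climber needs only a weaker form of G2.

- **G2′.** $f$ is measurable and $|f|\le1$. For some maximizer $x^*$ and some polynomial $P$ of degree at most $l$, we have $|f(x^*+v)-P(v)|\le L|v|^\alpha$ whenever $|v|\le r_0$.

Positive constants $c,C$ depend only on $d,\alpha,L,\sigma,r_0$ and may change between occurrences. We take $T$ larger than such a constant, and $\tilde O$ hides powers of $\ln T$. Under G2, all derivatives of order at most $l$ are bounded by $C$, and G2′ holds with $C$ in place of $L$. Also $\Sigma(\alpha,L)\subset\Sigma(\alpha',C)$ for $\alpha'<\alpha$.

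**Two-layer algorithms.** The outer layer should treat the bins as unrelated arms. We enforce this by drawing independent uniform *anchors* $Z_1,Z_2,\dots$ and hiding their positions. In each round the learner chooses an index $i$, in any adaptive way. The inner layer determines what is played.

- **Point layer.** The action is $Z_i$.
- **Sampling layer.** A width $h\in(0,1]$ is fixed in advance, and the action is $Z_i+u$ with $u\in[-h/2,h/2]^d$. In an *exploring* round, $u$ is uniform and the learner sees $(u,y_t)$. In an *exploiting* round, the learner chooses $u$ and the feedback is discarded.
- **Flow layer** (for $\alpha>2$). Let $\varphi_t(z)$ solve $\dot x=\nabla f(x)$ from $z$, and put $F_f(z)=\lim_{t\to\infty}f(\varphi_t(z))$. The action is a limit point of the trajectory from $Z_i$, so its mean reward is $F_f(Z_i)$. The climb is exact and free, and it is not observed.

A layer has *index* $D$ if $\inf\sup_{f\in\Sigma(\alpha,L)}\mathbb E R(T)$ equals $T^{(1+D)/(2+D)}$ up to powers of $\ln T$. Here the infimum is over algorithms that use the layer. Hiding the anchors costs nothing by itself, as Theorem 3(b) shows.

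## 3 Hill Climbing and Analysis

### 3.1 Algorithm Overview

We start about $\epsilon^{-d/\alpha}$ climbers, so that one of them begins within about $\epsilon^{1/\alpha}$ of $x^*$. Its initial gap may be far larger than $\epsilon$. The next lemma says that the landscape around it is nevertheless benign, up to an error of order $\epsilon$.

**Lemma 1.** *Let $2<\alpha\le4$ and $g(v)=\Delta(x^*+v)$.*

*(a) Under G2′ there is a matrix $H\succeq0$ with $\|H\|\le C$ such that, for $0<\delta\le1$ and $|v|\le\delta r_0$,*
$$\big|g(v)-\tfrac12v^\top Hv\big|\le\tfrac\delta2\,v^\top Hv+\tfrac{2L}{\delta}|v|^\alpha .$$

*(b) Under G2 there is a constant $C_0$ such that $\langle\nabla g(v),v\rangle\ge g(v)-C_0|v|^\alpha$ for all $v$.*

Both parts come from the fact that $g$ is still nonnegative at multiples of $v$.

### 3.2 The Local Climbing Algorithm

Set
$$\epsilon=T^{-\frac{\alpha}{d+2\alpha}},\qquad \delta=(\ln T)^{-2},\qquad r=(\delta^2\epsilon)^{1/\alpha},\qquad J=\lfloor\log_2(1/\epsilon)\rfloor,$$
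$$\tau_j=2^{-j},\qquad \lambda_j=\tau_j/r^2,\qquad m_j=\lceil\delta^{-3}\tau_j^{-2}\rceil .$$
Let $U=\{0\}\cup\{\pm e_a\}\cup\{e_a+e_b:a<b\}$. A quadratic is uniquely determined by its values on $U$.

**Algorithm 1 (climber).** Start with $z_0=Z$ and $A_0=rI$. In phase $j=0,\dots,J$:

1. Request an estimate $\hat y(u)$ of $f(z_j+A_ju)$ for each $u\in U$.
2. Write the quadratic interpolating $-\hat y$ as $\mathrm{const}+b^\top u+\frac12u^\top Su$, with $S$ symmetric.
3. Put $B=S+\lambda_{j+1}A_j^\top A_j$. Stop if $B$ is not positive definite.
4. Set $z_{j+1}=z_j-A_jB^{-1}b$ and $A_{j+1}=\sqrt{\tau_{j+1}}\,A_jB^{-1/2}$.

With exact derivatives, the step would be $(\lambda_{j+1}I-\nabla^2f)^{-1}\nabla f$. This is a linearly implicit step of gradient ascent, of duration $1/\lambda_{j+1}$. The matrix $A_j$ shortens the finite differences in steep directions, which keeps their regret small.

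**Lemma 2.** *Assume G2′ with $2<\alpha\le4$. Suppose that $|Z-x^*|\le r$, and that each estimate in each phase $j$ has error at most $\delta\tau_j$. Then Algorithm 1 never stops early, and every point requested in phase $j$ has gap at most $9\tau_j$.*

### 3.3 The Meta-algorithm

The other climbers may behave arbitrarily, so the outer layer stops those that earn too little.

**Algorithm 2.** Start $n=\lceil\delta^{-1}r^{-d}\rceil$ climbers at $Z_1,\dots,Z_n$. In phase $j=0,\dots,J$:

1. Serve each request of each running climber by playing the point $m_j$ times and averaging.
2. For $j\ge1$, stop a climber as soon as the sum of $V_{j-1}-y_t$ over its current request exceeds $11\tau_jm_j$.
3. Let $V_j$ be the largest average among the requests completed in this phase.

After phase $J$, play the point that attained $V_J$.

**Theorem 3.** *Assume G1, G2′ and G3.*

*(a) For $2<\alpha\le4$, Algorithm 2 has $\mathbb ER(T)=\tilde O(T^{\frac{d+\alpha}{d+2\alpha}})$.*

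*(b) The same bound holds for every $\alpha>1$ if the climber is replaced by the polynomial elimination routine in Appendix A.3.*

This is the minimax rate (Wang et al., 2018; Liu et al., 2021). Part (b) uses a standard routine and is included for comparison. It also confirms that smoothness at one maximizer suffices for every $\alpha$.

### 3.4 Comparison with Exact Gradient Ascent

The restriction $\alpha\le4$ remains even for a perfect climber. Let
$$p_f(\epsilon)=\operatorname{vol}\{z:F_f(z)>f^*-\epsilon\}$$
be the probability that one random start succeeds.

**Theorem 4.** *Let $\alpha>2$ and $d\ge2$. For all small $\epsilon$,*
$$c\,\epsilon^{d/\min(\alpha,4)}\le\inf_{f\in\Sigma(\alpha,L)}p_f(\epsilon)\le\epsilon^{d/\min(\alpha,4)}\ln^C(1/\epsilon).$$

For $\alpha>4$, the bad reward is a truncated quartic with a ridge along a hyperboloid. The optimum lies near a vertex. A dip at distance about $\epsilon^{1/4}$ cuts it off from the rest of the ridge. The quadric defining the ridge is harmonic, so its gradient field preserves volume and cannot funnel many starts to the vertex.

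**Theorem 5.** *The flow layer has index $d/\min(\alpha,4)$ for $\alpha>2$. The point layer has index $d/\min(\alpha,2)$ for $\alpha>1$.*

Thus restarted gradient ascent has worst-case regret of order $T^{(d+4)/(d+8)}$, up to logarithms, on every Hölder class with $\alpha\ge4$.

### 3.5 Discussion

The obstruction at $4$ is proved for Euclidean gradient ascent. It is not a lower bound for Algorithm 1 or for all local methods.

A simpler obstruction applies to every continuous uphill path. Let $\phi(t)=t(t-1)^2+t/10$, and take a gap proportional to $s^6\phi(|x|^2/s^2)$, truncated smoothly at a fixed height. These gaps have derivatives bounded uniformly in small $s$. Since $\phi(1)<\phi(1/3)$, no uphill path from $|x|\ge s$ enters $|x|^2\le s^2/3$. Outside that ball the gap is at least $cs^6$. So no continuous monotone climber has worst-case success probability above $C\epsilon^{d/6}$.

## 4 Random Sampling in Bins

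### 4.1 The Cost of Sampling a Whole Bin

A bin that contains a peak may also contain gaps of order $h^2$, far above the approximation error $h^\alpha$. Sampling it uniformly looks too expensive. However, a smooth function has room for only a few sharp peaks or ridges. Write $Q(z)=z+[-h/2,h/2]^d$.

**Lemma 6.** *Under G1 and G2, for $\tau>0$ and $0<h\le1/2$,*
$$\int\mathbf 1\Big\{\min_{Q(z)}\Delta\le\tau\Big\}\max_{Q(z)}\Delta\;dz\le C\big(\tau+h^{\min(\alpha,3)}\ln(1/h)\big).$$

The exponent $3$ comes from a single ridge. It meets a fraction $h$ of the bins and costs $h^2$ per sample in each.

**Algorithm 3.** Given $\epsilon$, take $\delta,J,\tau_j,m_j$ as in Section 3.2. Set $h=(\delta\epsilon)^{1/\alpha}$ and open $n=\lceil\delta^{-1}h^{-d}\rceil$ bins. In phase $j=0,\dots,J$:

1. Explore each remaining bin $m_j$ times.
2. In each bin, form the projection estimate $\hat f_i$ of degree $l$ (Appendix A.8).
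3. Keep the bins for which $\max\hat f_i$ is within $2\tau_j$ of the largest such maximum.

Then exploit the point with the largest fitted value.

### 4.2 Regret and Matching Lower Bound

**Theorem 7.** *The sampling layer has index*
$$D=\begin{cases}d/\alpha,&1<\alpha\le3,\\ \min\{d/3,\ 1+(d-3)/\alpha\},&\alpha>3.\end{cases}$$
*Algorithm 3 attains it with $\epsilon=T^{-1/(2+D)}$, after replacing $\alpha$ by $3$ when $d<3<\alpha$.*

For $\alpha>3$, both entries of the minimum exceed $d/\alpha$. The lower bound covers every fixed width, every estimator and every rule for allocating samples among bins.

## 5 Conclusion

A single point per bin exploits two derivatives, random sampling exploits three, and gradient ascent exploits four. The polynomial inner layer of Liu, Wang and Singh improves on all three precisely when $\alpha>4$.

Several cases are not covered. We have excluded boundary maxima, where the gradient need not vanish. The lower bound in Theorem 7 does not cover bins of several widths. The regret lower bound in Theorem 5 does not cover an outer layer that watches climbs in progress, although Theorem 4 still bounds the number of starts it needs. It would also be interesting to find a natural local method with a threshold between $4$ and $6$.

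## Appendix A: Proofs

### A.1 Proof of Lemma 1

Since $g\ge0=g(0)$, its expansion has no constant or linear term. Thus
$$|g(v)-P_2(v)-P_3(v)|\le L|v|^\alpha,$$
where $P_2(v)=\frac12v^\top Hv$ and $P_3$ is a cubic form, which is zero if $\alpha\le3$. We have $P_2(v)=\lim_{t\to0}g(tv)/t^2\ge0$. Evaluating $g(v)+g(-v)$ on $|v|=r_0$ gives $\|H\|\le C$.

(a) Dividing the inequalities $g(\pm v/\delta)\ge0$ by $\delta^{-3}$ gives
$$|P_3(v)|\le\delta P_2(v)+L\delta^{3-\alpha}|v|^\alpha .$$
The claim follows because $\delta^{3-\alpha}\le1/\delta$.

(b) Expand $\nabla g$ as well as $g$. Up to errors $O(|v|^\alpha)$,
$$\langle\nabla g(v),v\rangle=2P_2+3P_3,\qquad g(v)=P_2+P_3,\qquad \tfrac14g(2v)=P_2+2P_3 .$$
Hence $\langle\nabla g(v),v\rangle=g(v)+\frac14g(2v)+O(|v|^\alpha)$, and $g(2v)\ge0$. ∎

### A.2 Proof of Lemma 2

Let $v_j=z_j-x^*$ and $H_j=H+\lambda_jI$. We prove by induction that
$$\tfrac12\tau_jI\preceq A_j^\top H_jA_j\preceq2\tau_jI,\qquad |v_j|\le(1+j/J)r,\qquad |H^{1/2}v_j|\le2\sqrt{\tau_j}.\tag{1}$$
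For $j=0$ this holds because $r^2\|H\|\le1$.

Assume (1) at $j$, and write $A=A_j$ and $\tau=\tau_j$. Then $\|A\|\le\sqrt2\,r$ and $\|H^{1/2}A\|\le\sqrt{2\tau}$. Since $|u|\le\sqrt2$ on $U$, each $v=v_j+Au$ satisfies $|v|\le4r$ and $\frac12v^\top Hv\le8\tau$. Lemma 1(a) and $r^\alpha\le\delta^2\tau$ give
$$|g(v)-\tfrac12v^\top Hv|\le C\delta\tau .$$
In particular, $g(v)\le9\tau$.

Put $b^\circ=A^\top Hv_j$ and $B^\circ=A^\top H_{j+1}A$. Interpolation on $U$ is a fixed linear map, so
$$|b-b^\circ|+\|B-B^\circ\|\le C\delta\tau .$$
Also $|b^\circ|\le3\tau$, and $B^\circ\succeq\frac14\tau I$ because $H_{j+1}\succeq\frac12H_j$. Therefore $B$ is positive definite, and
$$A_{j+1}^\top H_{j+1}A_{j+1}=\tau_{j+1}B^{-1/2}B^\circ B^{-1/2}=\tau_{j+1}(I+O(\delta)).$$

The same estimates give $v_{j+1}=v^\circ+Ae$ with $|e|\le C\delta$, where
$$v^\circ=v_j-A(B^\circ)^{-1}b^\circ=\lambda_{j+1}H_{j+1}^{-1}v_j .$$
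Diagonalize $H$ and use $\mu\lambda^2/(\mu+\lambda)^2\le\lambda/4$ for $\mu\ge0$. This gives $|v^\circ|\le|v_j|$ and
$$|H^{1/2}v^\circ|^2\le\tfrac14\lambda_{j+1}|v_j|^2\le\tau_{j+1}.$$
Thus $|v_{j+1}|\le|v_j|+C\delta r$ and $|H^{1/2}v_{j+1}|\le(1+C\delta)\sqrt{\tau_{j+1}}$. Since $\delta J\to0$ as $T\to\infty$, the induction closes. ∎

### A.3 Proof of Theorem 3

(a) Let the phases run to completion even if they pass the horizon, which can only increase regret. There are polynomially many requests. By sub-Gaussian tails and a union bound, the following hold with probability at least $1-1/T$:

- Some anchor is within distance $r$ of $x^*$. Call its climber *good*.
- In every request of every phase $j$, all partial sums of the noise are at most $\delta\tau_jm_j$ in absolute value.

Each individual failure has probability at most $2e^{-c\ln^2T}$. We work on this event.

By induction, the good climber completes every phase and
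$$f^*-10\tau_j\le V_j\le f^*+\delta\tau_j.\tag{2}$$
Indeed, Lemma 2 and (2) at $j-1$ bound its test statistic by $(9+3\delta)\tau_jm_j$, so it is not stopped. Its averages give the left side of (2). The noise bound gives the right side.

Now consider any request in a phase $j\ge1$, at a point $x$ that is played $t$ times. The test had not fired after $t-1$ plays, so
$$(t-1)(V_{j-1}-f(x))\le12\tau_jm_j .$$
By (2), $t\Delta(x)\le32\tau_jm_j+2$. In phase $0$ this bound is trivial. The final point has gap at most $11\tau_J\le22\epsilon$. Hence
$$\mathbb ER(T)\le Cn\sum_{j\le J}\tau_jm_j+22T\epsilon+2=\tilde O(\epsilon^{-1-d/\alpha}+T\epsilon),$$
which is the stated rate.

(b) The argument used only the conclusion of Lemma 2 and a bounded number of requests per phase. The following routine has both properties.

Let $K_0$ be the closed ball of radius $r$ about the anchor. In phase $j$, take a basis of the polynomials of degree at most $l$ restricted to $K_j$. Request points of $K_j$ that maximize the absolute determinant of its evaluation matrix, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $\hat P$ interpolate the estimates, and put
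$$K_{j+1}=\{x\in K_j:\hat P(x)\ge\max\nolimits_{K_j}\hat P-2\tau_j\}.$$

By Cramer's rule, the interpolation weights have absolute value at most $1$ on $K_j$. For a good anchor we therefore have $|\hat P-f|\le C(\delta\tau_j+r^\alpha)\le\tau_j$ on $K_j$. So $x^*$ is retained, and all gaps in $K_{j+1}$ are at most $8\tau_{j+1}$. ∎

### A.4 Proof of Theorem 4

**The left inequality.** By inclusion we may assume $\alpha\le4$. Start at $x^*+v_0$ with $C_0|v_0|^\alpha\le\epsilon/2$. By Lemma 1(b),
$$\frac{d}{dt}|v_t|^2\le-2g(v_t)+2C_0|v_t|^\alpha .$$
As long as $g(v_t)\ge\epsilon$, the quantity $|v_t|^2$ therefore decreases at rate at least $\epsilon$. This cannot continue forever, so $g(v_t)$ falls below $\epsilon$ and stays there. These starts have volume $c\epsilon^{d/\alpha}$.

**The right inequality for $\alpha\le4$.** Take a smooth bump of height $\epsilon$ and width $C\epsilon^{1/\alpha}$. Starts outside its support do not move.

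**The right inequality for $\alpha>4$.** We first work on $\mathbb R^d$, at unit scale.

*Step 1: the quartic.* Let $\nu=d-1$, and write $X=(x,y)\in\mathbb R\times\mathbb R^\nu$. For small $\gamma>0$, define
$$q=|y|^2-\nu(x^2-1),\qquad W(x)=\tfrac14x^4-\tfrac53x^3+3x^2,\qquad G=q^2+\gamma W .$$
Then $W'(x)=x(x-2)(x-3)$, $W(1)=19/12$, $W(3)=9/4$ and $W\ge cx^4$. Consequently
$$c\gamma|X|^4\le G\le C(1+|X|^2)^2,\qquad \min G\le\tfrac{19}{12}\gamma.\tag{3}$$
Gradient descent on $G$ reads
$$\dot x=x\big(4\nu q-\gamma(x-2)(x-3)\big),\qquad \dot y=-4qy .$$
It preserves the sign of $x$ and the condition $y\ne0$. For $\mathcal I=x|y|^\nu>0$, the terms in $q$ cancel:
$$\frac d{dt}\ln\mathcal I=-\gamma(x-2)(x-3).\tag{4}$$

*Step 2: a barrier.* On the sheet $\{q=0,\ x>0\}$, the quantity $\mathcal I$ is a strictly increasing function of $x$. Fix $\mathcal I_-<\mathcal I_+$ strictly between its values at $x=2$ and $x=3$. Consider the closed set
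$$K=\{\mathcal I_-\le\mathcal I\le\mathcal I_+,\ x\notin(2,3)\}.$$
It avoids both the origin and $\{q=0\}$. At infinity in $K$, either $x\to0$ or $y\to0$, and $q/|X|^2$ tends to $1$ or $-\nu$ respectively. So on $K$,
$$|q|\ge c(1+|X|^2),\qquad |\nabla q|\ge c(1+|X|^2)^{1/2}.$$
For small $\gamma$ it follows that $|\nabla G|\ge c(1+|X|^2)^{3/2}$ on $K$. By (3), there is $\kappa=\kappa(d)$ such that
$$\frac{\kappa|\nabla G|^2}{1+G}>(x-2)(x-3)$$
on $K$. The same inequality is trivial when $2<x<3$. Together with (4), this shows that
$$\Phi=\ln\mathcal I-\kappa\gamma\ln(1+G)$$
has a strictly positive time derivative wherever $\mathcal I_-\le\mathcal I\le\mathcal I_+$.

For small $s>0$, choose
$$\gamma=\frac{\ln(\mathcal I_+/\mathcal I_-)}{\kappa\ln(1+s^{-4})},\qquad \Gamma=c_1\gamma s^{-4},\qquad \Omega=\{G<\Gamma\}.$$
Here $c_1\le1$ is a constant small enough that, by (3), $\Omega$ lies in the ball of radius $1/(4s)$. The set $\Omega$ is forward invariant, and on it
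$$0\le\ln\mathcal I-\Phi\le\ln(\mathcal I_+/\mathcal I_-).$$
So $\Phi$ is strictly increasing whenever it equals $\ln\mathcal I_-$. A trajectory that starts in $\Omega$ with $\mathcal I>\mathcal I_+$ has $\Phi>\ln\mathcal I_-$ initially, and hence forever. It therefore keeps $\mathcal I>\mathcal I_-$.

*Step 3: the good basin is thin.* Suppose $G(X)<2\gamma$. Then $|q|<\sqrt{2\gamma}$, so $|x|\ge0.9$, and also $W(x)<2$. Since $W>2$ on $(-\infty,-0.9]$ and on $[2,\infty)$, we have $0<x<2$. Therefore, for small $\gamma$,
$$\mathcal I\le2\big(3\nu+\sqrt{2\gamma}\big)^{\nu/2}<\mathcal I_- .$$
By Step 2, a trajectory from $\Omega$ can reach $\{G<2\gamma\}$ only if it starts with $x>0$ and $\mathcal I\le\mathcal I_+$. Such starts have volume at most
$$C\int_0^{1/s}\min\{s^{-\nu},\ \mathcal I_+/x\}\,dx\le C\ln(1/s).\tag{5}$$

*Step 4: the reward.* Fix a smooth $\psi$ with $\psi(t)=t$ on $[0,\frac12]$, with $\psi'>0$ on $[0,1)$, and constant on $[1,\infty)$. For $\xi\in[-\frac12,\frac12]^d$, set
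$$f(\xi)=-c_2\gamma^{l+1}\psi\big(G(\xi/s)/\Gamma\big).$$
This is constant near the boundary of the cube, so it is smooth on the torus. The polynomial $s^4G(\xi/s)$ has bounded coefficients. Hence the derivatives of $\psi(G(\xi/s)/\Gamma)$ up to order $l+1$ are $O(\gamma^{-l-1})$, and $f\in\Sigma(\alpha,L)$ for a small constant $c_2$.

On $s\Omega$, ascent on $f$ is a rescaled time change of descent on $G$. All other points are stationary. Put
$$\epsilon=c_2\gamma^{l+1}\cdot\frac{5\gamma}{12\Gamma}=c\,\gamma^{l+1}s^4 .$$
Every small $\epsilon$ arises in this way. By (3), a successful trajectory must reach $\{G<2\gamma\}$. By (5),
$$p_f(\epsilon)\le Cs^d\ln(1/s)\le\epsilon^{d/4}\ln^C(1/\epsilon).\qquad∎$$

### A.5 A Lower Bound for Hidden Anchors

We use a standard change of measure; compare de Heide et al. (2021). Consider arms with hidden i.i.d. labels $Z_i$. In each round the learner chooses an arm $i$ and an offset $u$. In exploring rounds it observes $\mu(Z_i,u)$ plus Gaussian noise. For the point and flow layers, every round counts as exploring.

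**Lemma 8.** *Let $\mathcal G$ be a set of pairs $(z,u)$ such that every round outside $\mathcal G$ has regret at least $\epsilon$. Let $N$ be a set of labels of positive probability that contains every label occurring in $\mathcal G$. Suppose that for some $\mu_0$ and every $u$,*
$$\mathbb P((Z,u)\in\mathcal G\mid Z\in N)\le\tfrac1{16},\qquad \mathbb E[(\mu(Z,u)-\mu_0)^2\mid Z\in N]\le\beta .$$
*Suppose also that each exploring round has conditional expected regret at least $\omega\ge0$. Then, with $M=\lfloor\sigma^2/(4\beta)\rfloor$,*
$$\mathbb ER(T)\ge\tfrac1{16}\min\{T\epsilon,\ M(\epsilon+\omega)\}.$$

*Proof.* We may assume $M\ge1$. Stop at round $T$ or at the $M$-th exploring round, whichever comes first. Let $\mathbb P_0$ be the experiment in which arms with labels in $N$ answer with mean $\mu_0$.

Condition on which labels lie in $N$ and on the values of the others. Under $\mathbb P_0$, the labels in $N$ are then independent of the play. So the joint laws of the labels and the stopped history satisfy
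$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le M\beta/(2\sigma^2)\le\tfrac18 .$$

Let $E$ be the event that, up to the stop, fewer than $T/2$ rounds lie in $\mathcal G$ and fewer than $M/2$ exploring rounds do. Under $\mathbb P_0$, these two counts have means at most $T/16$ and $M/16$. Markov's inequality gives $\mathbb P_0(E)\ge3/4$, and Pinsker's inequality gives $\mathbb P(E)\ge1/2$.

On $E$, one of two things happens. Either $T/2$ rounds lie outside $\mathcal G$, or there are $M$ exploring rounds and half of them lie outside $\mathcal G$. One alternative has probability at least $1/4$. The first gives $\mathbb ER(T)\ge T\epsilon/8$. The second gives $\mathbb ER(T)\ge\max\{M\epsilon/8,\ M\omega/4\}$. ∎

We apply the lemma to two shapes on $[-\frac12,\frac12]^k$, extended periodically. Let $\chi$ be smooth, with $0\le\chi\le1=\chi(0)$ and support in $|x|\le1/4$. Define
$$\begin{aligned}
\text{bump:}\quad&F(x)=\epsilon\chi(x/w),&&w=C\epsilon^{1/\alpha},\\
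\text{peak:}\quad&F(x)=\epsilon\chi(x)\big(1-|x|^2/w^2\big),&&\max\{h,C\sqrt\epsilon\}\le w\le c.
\end{aligned}$$
For suitable constants, both lie in $\Sigma(\alpha,L/2)$, satisfy $|F|\le1/2$, and have maximum $\epsilon$. Take $\mu(z,u)=F(z+u)$, $\mu_0=0$ and $\mathcal G=\{\mu>0\}$.

For the bump, let $N$ be the whole torus. For the peak, let
$$N=\{|z|\le(1+\sqrt d)w\}\cup\{|z|\ge1/3\}.$$
On the first part $|\mu|\le C\epsilon$. On the second part, which has volume at least $1/3$, we have $\mu=0$. So for both shapes the lemma applies with $\beta=C\epsilon^2w^k$.

With $k=d$ and $f=F$, we obtain
$$\mathbb ER(T)\ge c\min\{T\epsilon,\ w^{-d}\epsilon^{-1}\}.\tag{6}$$
This covers the point layer too, by taking $h=0$.

With $k=d-1$, take $f(x)=F(x_1,\dots,x_{d-1})-c\sin^2(\pi x_d)$. Reveal the last coordinate of every anchor, so that the learner can subtract the second term. Wherever a bin lies, a uniform sample from it has expected regret at least
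$$\frac c2\Big(1-\frac{\sin\pi h}{\pi h}\Big)\ge c'h^2 .$$
Hence, for the sampling layer,
$$\mathbb ER(T)\ge c\min\{T\epsilon,\ h^2w^{1-d}\epsilon^{-2}\}.\tag{7}$$

### A.6 Proof of Theorem 5

Let $D$ be the claimed index and $\epsilon=T^{-1/(2+D)}$, so that $T\epsilon=\epsilon^{-1-D}$.

**Upper bounds.** Each arm is $\epsilon$-optimal with probability at least $c\epsilon^D$. For the flow layer this is Theorem 4. For the point layer it follows from $\Delta(x^*+v)\le C|v|^{\min(\alpha,2)}$. Among $n=\lceil\epsilon^{-D}\ln^2T\rceil$ arms, one is therefore $\epsilon$-optimal with probability at least $1-1/T$. UCB on these arms has expected regret $\tilde O(\sqrt{nT}+n+T\epsilon)=\tilde O(T\epsilon)$.

**Lower bounds.** For the point layer, apply (6) to the bump if $\alpha\le2$, and to the peak with $w=C\sqrt\epsilon$ otherwise.

For the flow layer with $\alpha\le4$, use the bump. Then $F_f$ takes values in $[0,\epsilon]$ and vanishes outside a set of volume $Cw^d$. Lemma 8 with $\mu=F_f$ gives (6) again.

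For $\alpha>4$, use the reward from Appendix A.4. A critical point of $G$ has one of two forms:

- $q=0$ and $x\in\{2,3\}$;
- $y=0$, and either $x=0$ or $4\nu^2(1-x^2)=\gamma(x-2)(x-3)$.

So $G$ has at most five critical values, all bounded by $C$. The limiting value along a bounded gradient trajectory is a critical value. Thus $F_f$ takes at most five values on $s\Omega$, and any two differ by at most $C\epsilon/\gamma$.

By (3), $s\Omega$ has volume at least $c\gamma^{d/4}$, which is much larger than $p_f(\epsilon)$. Hence one of these values, $\mu_0\le f^*-\epsilon$, has probability at least $c\gamma^{d/4}$. Let $\mathcal G$ be the set of successful starts and $N=\mathcal G\cup\{F_f=\mu_0\}$. Lemma 8 applies with
$$\beta=C\gamma^{-d/4}p_f(\epsilon)(\epsilon/\gamma)^2\le\epsilon^{2+d/4}\ln^C(1/\epsilon).$$
It gives $\mathbb ER(T)\ge T\epsilon/\ln^CT$. ∎

### A.7 Proof of Lemma 6

By inclusion we may assume $\alpha\le3$. Suppose $y\in Q(z)$ has $\Delta(y)\le\tau$. For $y+u\in Q(z)$, nonnegativity gives
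$$\Delta(y+u)\le\Delta(y+u)+\Delta(y-u).$$
The linear Taylor terms on the right cancel. If $\alpha\le2$, the right side is at most $2\tau+Ch^\alpha$, and we are done.

If $2<\alpha\le3$, put $\Lambda(z)=\max_{a,b}|\partial_a\partial_b\Delta(z)|$. Then
$$\max_{Q(z)}\Delta\le2\tau+C\Lambda(z)h^2+Ch^\alpha.\tag{8}$$
The points with $\Lambda(z)h^2\le\tau+h^\alpha$ contribute at most $C(\tau+h^\alpha)$ to the integral.

Split the other points with $\min_{Q(z)}\Delta\le\tau$ into sets $E_\lambda$ on which $\lambda\le\Lambda<2\lambda$. Here $\lambda$ is dyadic and $\frac12h^{\alpha-2}\le\lambda\le C$, so there are $O(\ln(1/h))$ sets. For $z\in E_\lambda$, (8) gives $0\le\Delta\le C\lambda h^2$ on $Q(z)$. Central differences then give $|\nabla\Delta(z)|\le C\lambda h$.

Fix $a,b$. Cut each circle parallel to $e_a$ into at most $C\lambda^{-1/(\alpha-2)}$ arcs, on each of which $\partial_a\partial_b\Delta$ varies by at most $\lambda/2$. Suppose an arc contains a point with $|\partial_a\partial_b\Delta|\ge\lambda$. Then $\partial_b\Delta$ is monotone on the arc, with slope at least $\lambda/2$ in absolute value. The part of the arc where $|\partial_b\Delta|\le C\lambda h$ therefore has length at most $Ch$.

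Fubini's theorem and a sum over $a,b$ give $\operatorname{vol}(E_\lambda)\le Ch\lambda^{-1/(\alpha-2)}$. So $E_\lambda$ contributes at most
$$Ch^3\lambda^{\frac{\alpha-3}{\alpha-2}}\le Ch^\alpha .$$
Summing over $\lambda$ proves the lemma. ∎

### A.8 Proof of Theorem 7

**Upper bound.** Let $(\pi_a)$ be an orthonormal basis of the polynomials of degree at most $l$ on $[-\frac12,\frac12]^d$. From the samples $(u_t,y_t)$ of bin $i$ in phase $j$, form
$$\hat f_i(Z_i+u)=\sum_a\pi_a(u/h)\,\frac1{m_j}\sum_ty_t\,\pi_a(u_t/h).$$
The underlying projection reproduces polynomials and is bounded in the supremum norm. So the bias is at most $Ch^\alpha=C\delta\epsilon$. The coefficients are averages of independent sub-Gaussian variables. Hence, with probability at least $1-1/T$, every estimate in every phase $j$ is uniformly within $\tau_j$ of $f$ on its bin, and some bin contains $x^*$.

On this event that bin is never removed. Every bin explored in phase $j$ then contains a point of gap at most $8\tau_j$, and the final point has gap at most $2\tau_J$. The regret of phase $j$ is at most
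$$m_j\sum_{i\le n}\mathbf 1\Big\{\min_{Q(Z_i)}\Delta\le8\tau_j\Big\}\max_{Q(Z_i)}\Delta .$$
Take expectations, apply Lemma 6, and sum over $j$:
$$\mathbb ER(T)=\tilde O\big(T\epsilon+h^{-d}\epsilon^{-1}+h^{\min(\alpha,3)-d}\epsilon^{-2}\big).$$
Recall that $h=(\delta\epsilon)^{1/\alpha}$. The last two terms are $\tilde O(\epsilon^{-1-d/\alpha})$ for $\alpha\le3$, and $\tilde O(\epsilon^{-2-(d-3)/\alpha})$ for $\alpha>3$. When $d<3<\alpha$, running the algorithm with $\alpha=3$ gives $\tilde O(\epsilon^{-1-d/3})$ instead. In each case the total is $\tilde O(T\epsilon)$.

**Lower bound.** Again let $\epsilon=T^{-1/(2+D)}$. For $\alpha\le3$, apply (6) to the bump. For $\alpha>3$, choose the reward according to the learner's width $h$.

- If $h\le\epsilon^{1/3}$, apply (6) to the peak with $w=\epsilon^{1/3}$. The second entry of the minimum is $\epsilon^{-1-d/3}$.
- If $h\ge\epsilon^{1/\alpha}$, apply (7) to the bump. The second entry is at least $c\,\epsilon^{-2-(d-3)/\alpha}$.
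- Otherwise, apply (7) to the peak with $w=h$. The second entry is $h^{3-d}\epsilon^{-2}$. This is monotone in $h$, so it is at least the smaller of its endpoint values $\epsilon^{-1-d/3}$ and $\epsilon^{-2-(d-3)/\alpha}$.

In all three cases, $\mathbb ER(T)\ge c\,\epsilon^{-1-D}=c\,T^{(1+D)/(2+D)}$. ∎

## References

- P. Auer, R. Ortner and C. Szepesvári (2007). Improved rates for the stochastic continuum-armed bandit problem. *COLT*.
- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári (2011). X-armed bandits. *JMLR* 12.
- R. de Heide, J. Cheshire, P. Ménard and A. Carpentier (2021). Bandits with many optimal arms. *NeurIPS*.
- C. Fefferman and D. H. Phong (1978). On positivity of pseudo-differential operators. *PNAS* 75.
- A. György and L. Kocsis (2011). Efficient multi-start strategies for local search algorithms. *JAIR* 41.
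- D. J. Higham (1999). Trust region algorithms and timestep selection. *SIAM J. Numer. Anal.* 37.
- R. Kleinberg (2005). Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
- T. Lattimore and A. György (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.
- C. Liu, M. Yin and Y.-X. Wang (2023). No-regret linear bandits beyond realizability. *UAI*.
- Y. Liu, Y. Wang and A. Singh (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*; arXiv:2012.06076.
- Y. Nesterov (2021). Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.* 191.
- Y. Nesterov and B. T. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
- T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan (2026). Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.
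- A. H. G. Rinnooy Kan and G. T. Timmer (1987). Stochastic global optimization methods, I and II. *Math. Program.* 39.
- Y. Wang, S. Balakrishnan and A. Singh (2018). Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS*; arXiv:1803.08586.
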